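# Policies as Their Own Reference Points in Markov Decision Processes with Ordinal Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Markov decision processes (MDP) with ordinal rewards, Weng's reference point-based model ranks policies by their probability of doing at least as well as a reference distribution supplied by the user. We ask for a policy that is optimal when its own reward distribution is the reference. Such a policy always exists. We prove that computing one takes polynomial time with three reward levels, is CLS-hard with four, and is PPAD-complete with five. More generally, let a tie with the reference count for $\theta$ instead of $1$. The problem is polynomial for $\theta\le 1/2$, and PPAD-complete with five levels for every $\theta>1/2$. With four levels it is polynomial for every $\theta<1$, although it amounts to finding a fixed point in the plane.

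## 1 INTRODUCTION

When the rewards of an MDP can be ranked but not measured, a policy is described by the frequency with which it collects each reward. Weng [13, 14] proposed to maximize the probability that a draw from this distribution is at least as good as an independent draw from a reference distribution. He notes in [14] that choosing the reference is the weak point of the model, and that the distribution of a policy is one possible choice. But optimizing against one policy usually produces another, which then suggests a new reference. We therefore ask for a *self-consistent* policy, one that is optimal against itself.

In economics, such a fixed point is called a personal equilibrium [9], and recent work studies its existence [3]. If ties count for one half, the comparison becomes a zero-sum game, an approach developed for MDPs in [8]. Self-consistent policies are also equilibria of a particular mean-field game. Such games are PPAD-hard in general [15], but there the dependence of the rewards on the distribution is part of the input. Likewise, the hardness of constant-rank games [11] bounds only the rank of the sum of two large payoff matrices. These results do not settle our question. Here the interaction is one fixed triangular matrix, and the input is just an MDP.

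Let $n$ be the number of reward levels and $\theta\in[0,1]$ the value of a tie, a win being worth $1$ and a loss $0$. We obtain the following classification.

| | $n\le3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| $\theta\le 1/2$ | polynomial | polynomial | polynomial |
| $1/2<\theta<1$ | polynomial | **polynomial** | **PPAD-complete** |
| $\theta=1$ (the model of [14]) | polynomial | **CLS-hard** | **PPAD-complete** |

The entries in bold are the main results. The hardness proofs show that an MDP with boundedly many rewards can reproduce any efficiently computable smooth function of two variables, up to a quadratic term. The four-level algorithm uses the fact that the preferences do not derive from a potential. This prevents near-solutions from surrounding any large region, and makes bisection possible in the plane.

Section 2 gathers definitions and the results we quote. Section 3 introduces self-consistency. Section 4 proves the hardness results and Section 5 gives the algorithms.

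## 2 BACKGROUND

An *MDP with ordinal rewards* (ORMDP) has finite sets $S$ and $A$ of states and actions, transition probabilities $T(s,a,s')$, and a reward function $r:S\times A\to\{r^1<\dots<r^n\}$. It comes with a discount factor $\beta\in\,]0,1[$ and an initial distribution $\mu$. All data are rational. The discounted state-action frequencies of policies are exactly the solutions of

$$\sum_a x_{sa}-\beta\sum_{s',a}x_{s'a}T(s',a,s)=\mu(s)\quad\forall s,\qquad x\ge0, \tag{$\mathcal C$}$$

and each solution yields a stationary randomized policy [12]. The *distribution* $f$ of a policy is given by $f_i=(1-\beta)\sum_{r(s,a)=r^i}x_{sa}$. These distributions form a polytope $P$.

Fix a rational $\theta\in[0,1]$. The value of $f$ against a reference $\tilde f$ is

$$\phi_{\tilde f}(f)=\sum_i f_i\,u^{\tilde f}(r^i),\qquad u^{\tilde f}(r^i)=\sum_{j<i}\tilde f_j+\theta\tilde f_i .$$

A decision-maker for whom a loss weighs $\lambda$ times as much as a gain has $\theta=\lambda/(1+\lambda)$. Thus $\theta>1/2$ expresses loss aversion.

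**Hard problems.** PPAD is the class of the Nash equilibrium problem, and CLS equals PPAD $\cap$ PLS [7]. Neither is believed to be solvable in polynomial time. Call $p\in[-1,1]^2$ an *$\varepsilon$-rest point* of a vector field $F$ if, for $i=1,2$,

$$p_i<1\Rightarrow F_i(p)\le\varepsilon,\qquad p_i>-1\Rightarrow F_i(p)\ge-\varepsilon .$$

In the next two statements, functions are given by circuits that can be evaluated at rational points in polynomial time. The accuracy $\varepsilon$ and valid Lipschitz constants are given in binary.

**Proposition 1** ([4], in its usual Lipschitz form). *Given a Lipschitz map $\Phi$ from $[-1,1]^2$ to itself, finding $p$ with $\|\Phi(p)-p\|_\infty\le\varepsilon$ is PPAD-hard.*

**Proposition 2** ([7]). *Given $g:[-1,1]^2\to\mathbb R$ with $g$ and $\nabla g$ Lipschitz, finding an $\varepsilon$-rest point of $\nabla g$ is CLS-hard.*

**A spline.** The Zwart–Powell element $Z$ is the density of $U_1(1,0)+U_2(0,1)+U_3(1,1)+U_4(1,-1)$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. It is $C^1$, piecewise quadratic and supported in $[-\frac32,\frac32]^2$. For every affine function $\ell$, it satisfies $\sum_{k\in\mathbb Z^2}\ell(k)Z(y-k)=\ell(y)$ [5].

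## 3 SELF-CONSISTENT POLICIES

The *regret* of a policy with distribution $f$ is $\max_{f'\in P}\phi_f(f')-\phi_f(f)$. The policy is *self-consistent* if its regret is zero. Put

$$c=2\theta-1,\qquad K_{ij}=\operatorname{sign}(i-j),\qquad B=K+cI .$$

Since $2u^f-\mathbf 1=Bf$, the regret equals $\frac12\max_{f'\in P}\langle f'-f,Bf\rangle$.

**Example 1.** *At each step one rolls one of the dice $\{2,4,9\}$, $\{1,6,8\}$, $\{3,5,7\}$. The face obtained is the next state and its reward, and $\mu$ is uniform. Each die scores $(1+\theta)/3$ against itself and is beaten by another with probability $5/9$. Always rolling the same die is therefore self-consistent exactly when $\theta\ge2/3$. For smaller $\theta$, repeatedly updating the reference from such a policy cycles forever. Choosing a die uniformly is self-consistent for every $\theta$.*

Exact solutions can be recovered from very accurate ones by a standard rounding argument.

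**Lemma 1.** *There is an $\varepsilon>0$ with polynomially many bits such that any rational solution of $(\mathcal C)$ with regret at most $\varepsilon$ can be turned into a self-consistent policy in polynomial time.*

*Proof.* Let $\mathcal P$ be the polytope of pairs $(x,v)$ such that $x$ satisfies $(\mathcal C)$, $0\le v\le1/(1-\beta)$, and

$$\sigma_{sa}:=v(s)-\beta\sum_{s'}T(s,a,s')v(s')-u^f(r(s,a))\ge0\quad\forall s,a.$$

Here $u^f$ is linear in $x$. On $\mathcal P$,

$$(1-\beta)\sum_{s,a}x_{sa}\sigma_{sa}=(1-\beta)\langle\mu,v\rangle-\tfrac12-\tfrac c2|f|^2. \tag{1}$$

By linear programming duality, the minimum of (1) over $v$ is the regret of $x$. Take a minimizing $v$ for the given $x$. For each $(s,a)$, select the smaller of $x_{sa}$ and $\sigma_{sa}$, which is at most $\sqrt{\varepsilon/(1-\beta)}$. Now minimize the sum of the selected linear functions over $\mathcal P$. The minimum is attained at a vertex, so it is either $0$ or at least $2^{-\mathrm{poly}}$. For small $\varepsilon$ it is $0$, and (1) vanishes at the minimizer. □

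**Proposition 3.** *A stationary self-consistent policy exists, and finding one is in PPAD.*

*Proof.* Map $x$ to the Euclidean projection of $x+(u^f(r(s,a)))_{sa}$ onto $(\mathcal C)$. This map has a fixed point by Brouwer's theorem. The regret of $x$ is at most a polynomial in $|S||A|$ and $1/(1-\beta)$ times the distance from $x$ to its image. The map is Lipschitz and computable in polynomial time [10], so making that distance smaller than a given $\varepsilon$ is in PPAD [6]. Lemma 1 concludes. □

For fixed $n$, regret $\varepsilon$ can be reached in time polynomial in the input size and $1/\varepsilon$, by projecting a grid of the simplex onto $P$. As with Proposition 1, the question is thus about exact or high-precision solutions.

## 4 HARDNESS RESULTS

All constructions in this section take polynomial time. The notation $O(\cdot)$ hides factors that are computable in polynomial time and independent of the small parameter being chosen. These factors may be exponentially large, but a "small enough" parameter still has polynomially many bits.

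### 4.1 Convex Circuits

A *convex circuit* on $\mathbb R^d$ has affine functions of $y$ as inputs. Its gates compute nonnegative linear combinations or, for some $\gamma\ge0$,

$$m_\gamma(a,b)=\max_{0\le\tau\le1}\{\tau a+(1-\tau)b+\gamma\tau(1-\tau)\}.$$

All coefficients are rational. The output is convex and globally Lipschitz. We have $m_0=\max$ and $0\le m_\gamma-\max\le\gamma/4$. Moreover,

$$m_{4R^2}(2Ra,-2Ra)-R^2=\max_{|w|\le R}(2wa-w^2), \tag{2}$$

which equals $a^2$ when $|a|\le R$. Splitting the range of $\tau$ at $1/2$ gives

$$m_\gamma(a,b)=m_{\gamma/4}\Big(\max(a,b),\ \frac{a+b}2+\frac\gamma4\Big). \tag{3}$$

This is a form of the folding idea of [2, 16]. Applying (3) $k$ times and replacing the last gate by $\max$ restricts $\tau$ to the multiples of $2^{-k}$, at an error of at most $\gamma4^{-k}$. Hence every convex circuit is uniformly within $\delta$ of one that has only $\max$ and linear gates, with size polynomial in the original size and $\log(1/\delta)$.

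Fix a box $Y\subset\mathbb R^d$. A function $g$ is *representable* if we can construct $\Lambda\ge0$ and a convex circuit equal to $g+\Lambda|y|^2$ on $Y$. By (2), $\Lambda$ can be increased at will, and every quadratic polynomial is representable. Since $m_\gamma(a+e,b+e)=m_\gamma(a,b)+e$, representable functions are closed under both kinds of gate. In particular, if $g$ and $-g$ are representable, so is $g^2$. There is no rule for negation, and the next two lemmas work around this.

**Lemma 2.** *Let $\omega$ be periodic, $C^1$ and piecewise quadratic, with rational data and boundedly many pieces per period. If $t$ is an affine function of $y$, then $\omega(t)$ is representable.*

*Proof.* Let $\ell$ be the period and $\Delta=\operatorname{dist}(t,\ell\mathbb Z)$. We have $t^2-\Delta^2=\max_{w\in\ell\mathbb Z}(2wt-w^2)$. On $Y$, this is (2) with $\tau$ restricted to multiples of $2^{-k}$, where $R=2^{k-1}\ell$ is large enough. So $-\Delta^2$ is representable. Shifting $t$ by $\ell/2$ shows that $-(\ell/2-\Delta)^2$, and hence $-\Delta^2+\ell\Delta$, is representable too.

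For $0\le a<\ell/2$ and $\gamma=\ell(\ell-2a)/4$, we can therefore represent

$$m_\gamma\big(-\Delta^2+\ell(\Delta-a)-\gamma,\,-\Delta^2\big)=-\Delta^2+\frac{\ell\,(\Delta-a)_+^2}{\ell-2a}.$$

This function of $t$ is periodic and $C^1$. Its second derivative is $2\ell\,\mathbf 1_J/|J|-2$, where $J$ is the arc $\{\Delta>a\}$ of $\mathbb R/\ell\mathbb Z$. By translation we obtain any rational arc $J$.

Up to an additive constant, $\omega''$ is a nonnegative combination of indicators of arcs. Subtract the matching combination of the functions above from $\omega$. What remains is periodic and $C^1$ with constant second derivative, so it is constant. □

**Lemma 3.** *Let $Y\subset\mathbb R^2$. Let $g$ be computable in polynomial time and have a Lipschitz gradient on a given neighborhood of $Y$. For any $\varepsilon>0$, we can construct $\tilde g$ with Lipschitz gradient such that $\tilde g$ and $-\tilde g$ are representable, and $|\tilde g-g|\le\varepsilon$ and $|\nabla\tilde g-\nabla g|\le\varepsilon$ on $Y$.*

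*Proof.* Take
$$\tilde g(y)=\sum_{k}g_kZ(y/h-k),$$
where $g_k$ is a binary approximation of $g(hk)$ within $h^2$, and the sum is over the terms whose support meets $Y$. Near a point $y$, boundedly many terms are nonzero. Their coefficients are within $O(h^2)$ of the values at $hk$ of the tangent plane of $g$ at $y$. Since $Z$ reproduces affine functions, both errors are $O(h)$.

Fix $h$ small enough and rescale so that $h=1$. Split the sum into the nine classes of $k$ modulo $3$. By translation, it suffices to treat $k\in3\mathbb Z^2$. Call the $3\times3$ squares centered at these points *cells*, and let $\bar Z(y)=\sum_{k\in3\mathbb Z^2}Z(y-k)$. Each cell carries one term of this sum.

*The functions $\pm\bar Z$ are representable.* Put $\varsigma(j)=\sin(\pi j/3)/(\pi j/3)$, with $\varsigma(0)=1$. The Fourier coefficient of $\bar Z$ at $(j_1,j_2)$ is
$$\tfrac19\,\varsigma(j_1)\,\varsigma(j_2)\,\varsigma(j_1+j_2)\,\varsigma(j_1-j_2).$$
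One of the four arguments is always a multiple of $3$, so the coefficient vanishes unless one of them is zero. Consequently
$$\bar Z(y)=\omega_1(y_1)+\omega_1(y_2)+\omega_2(y_1+y_2)+\omega_2(y_1-y_2)-\tfrac13,$$
where $\omega_1$ and $\omega_2$ have period $3$ and Fourier coefficients $\varsigma(j)^3/9$ and $\varsigma(j)^2\varsigma(2j)/9$. Each is a multiple of the periodized convolution of three uniform densities, so Lemma 2 applies to $\pm\omega_1$ and $\pm\omega_2$.

*Boolean operations.* Call a union $X$ of cells *available* if $-\mathbf 1_X\bar Z$ and $-\mathbf 1_{X^c}\bar Z$ are both representable. Index the cells meeting $Y$ by pairs of nonnegative integers. Fixing one binary digit of one index defines a periodic union $X$ of strips.

Let $\omega$ be a $C^1$ function of the corresponding coordinate that vanishes off the strips and rises to a plateau inside each strip, by piecewise quadratic ramps of width $1$. Since $\bar Z$ is bounded and vanishes quadratically at cell boundaries, a plateau of constant height ensures $\omega\ge\bar Z$ on $X$. Then $-\mathbf 1_X\bar Z=\max(-\omega,-\bar Z)$ is representable. The same holds for $X^c$, so $X$ is available.

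Available sets are closed under complementation. They are also closed under intersection, because
$$-\mathbf 1_{X\cap X'}\bar Z=\max(-\mathbf 1_X\bar Z,-\mathbf 1_{X'}\bar Z)$$
and $(X\cap X')^c$ is the disjoint union of $X^c$ and $X\cap X'^c$. Each such operation adds boundedly many gates and multiplies $\Lambda$ by at most a constant. Thus every set $X$ of cells defined by a Boolean circuit of polynomial size is available. For such a set, $\mathbf 1_X\bar Z=\bar Z-\mathbf 1_{X^c}\bar Z$ is representable as well.

Apply this to the set of cells on which a given bit of $g_k$ equals $1$. Summing over the bits, with their signed weights, represents $\pm\tilde g$. □

### 4.2 From Circuits to Ordinal Rewards

A *frame* consists of a rational distribution $f^\circ$ with full support and linearly independent rational vectors $z_0,\dots,z_d\in\mathbb R^n$, each with coordinate sum zero, such that
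$$\langle z_0,Bf^\circ\rangle=1,\qquad\langle z_i,Bf^\circ\rangle=0\quad(1\le i\le d).$$
Its *matrix* is $M=(\langle z_i,Bz_j\rangle)_{1\le i,j\le d}$.

**Lemma 4.** *Fix $\beta$. Given a frame, a convex circuit $H$ on $\mathbb R^d$ and $\varepsilon>0$, we can construct an ORMDP with two actions that has the following property. Every self-consistent policy yields a rational point within $\varepsilon$ of some $y$ at which $H$ has a subgradient $\xi$ with $|y-M\xi|\le\varepsilon$.*

*Proof.* Assume first that $H$ has only $\max$ and linear gates. Insert identity gates so that all paths from the output to an input have the same length $D$. Let $W\ge1$ bound the sum of the coefficients of every linear gate.

Create one state per gate or input, and an absorbing neutral state. The process starts at the output gate.

- A linear gate moves to each argument with probability equal to its coefficient divided by $W$.
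- At a $\max$ gate, the action selects an argument, which is reached with probability $1/W$.
- All remaining probability, including that leaving the inputs, goes to the neutral state.

For a small $\rho>0$, write $\Theta(\xi,t)=\rho\sum_{i\ge1}\xi_iz_i+\rho^2tz_0$. At an input $\langle\xi^e,y\rangle+t^e$, the reward is drawn from the distribution
$$f^\circ+\frac{(W/\beta)^D}{1-\beta}\,\Theta(\xi^e,t^e).$$
Everywhere else it is drawn from $f^\circ$. To obtain deterministic rewards, replace each state by $n$ copies, one per reward, and draw the copy on entry.

Suppose a policy reaches input $e$ with probability $q_e$, necessarily at time $D$. Its distribution is $f=f^\circ+\Theta(\xi,t)$, where $(\xi,t)=W^D\sum_eq_e(\xi^e,t^e)$. These pairs are bounded independently of $\rho$. By backward induction, the maximum of $\langle\xi,y\rangle+t$ over all policies is $H(y)$.

Now let $f$ be self-consistent. We have $\langle z_0,Bf\rangle=1+O(\rho)>0$ and
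$$y_i:=\frac{\langle z_i,Bf\rangle}{\rho\,\langle z_0,Bf\rangle}=(M\xi)_i+O(\rho).$$
Moreover $\langle\Theta(\xi',t'),Bf\rangle=\rho^2\langle z_0,Bf\rangle(\langle\xi',y\rangle+t')$. Self-consistency therefore says that $(\xi,t)$ attains the maximum defining $H(y)$, so $\xi\in\partial H(y)$.

For a general $H$, apply this to a uniform $\delta$-approximation given by (3). Then $y$ minimizes $H-\langle\xi,\cdot\rangle$ up to $2\delta$. The minimizer $y'$ of $H-\langle\xi,\cdot\rangle+\frac12|\cdot-y|^2$ satisfies $|y'-y|\le2\sqrt\delta$ and $\xi+y-y'\in\partial H(y')$. Choose $\delta$, and then $\rho$, small enough. □

We use two frames.

**Four levels, $\theta=1$.** For a small $\kappa>0$, take $f^\circ=(\frac12-\kappa,\kappa,\frac12-\kappa,\kappa)$, so that $Bf^\circ=(-2\kappa,0,1-2\kappa,1)$. Take
$$z_0=(-1,0,1,0),\qquad z_1=(-1,1,0,0)-2\kappa z_0,\qquad z_2=(0,0,-1,1)-2\kappa z_0 .$$
Then $d=2$ and $M=2I+O(\kappa)$. Put $a_1=a_2=2$.

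**Five levels, $\theta>1/2$.** Take $f^\circ$ uniform and
$$z_0=\tfrac58(-1,0,0,0,1),\qquad z_1=(-1,2,0,-2,1),\qquad z_2=(2,-3,2,-3,2).$$
With $w=Kz_1=(-1,0,2,0,-1)$, take $z_3=(5cw+3z_1)/6$. Using $Kw=(-1,-2,0,2,1)$, we find
$$M=\begin{pmatrix}10c&0&0\\0&30c&0\\10c&0&c|z_3|^2\end{pmatrix}.$$
Here $d=3$. Put $a_1=10c$ and $a_2=30c$. The lower left entry of $M$ will make $y_3$ a copy of $y_1$.

**Lemma 5.** *In either case, let $g$ have a Lipschitz gradient and be representable on a box $Y$ whose interior contains $[-1,1]^d$. Let $F(p)$ be $(\partial_1g,\partial_2g)$, evaluated at $p$ if $d=2$ and at $(p_1,p_2,p_1)$ if $d=3$. Then finding an $\varepsilon$-rest point of $F$ reduces to finding a self-consistent policy.*

*Proof.* Let the circuit $C$ equal $g+\Lambda|y|^2$ on $Y$. The derivative of $m_2(t,-t)$ is $\operatorname{clip}(t)$, the point of $[-1,1]$ nearest to $t$. For a small $\eta>0$, apply Lemma 4 with accuracy $\eta^2$ to
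$$H(y)=\sum_{i=1}^2\Big(\frac1{a_i}-2\eta\Lambda\Big)m_2(y_i,-y_i)+\eta\,C(y).$$
In the four-level case take $\kappa=\eta^2$.

Let $y$ and $\xi$ be as in that lemma, and put $p_i=\operatorname{clip}(y_i)$ for $i=1,2$. Since $C$ is globally Lipschitz, $\xi_i=p_i/a_i+O(\eta)$ for $i=1,2$, and $\xi_3=O(\eta)$ if $d=3$. It follows that $y_i=p_i+O(\eta)$ and, if $d=3$, $y_3=p_1+O(\eta)$. So $y$ is interior to $Y$, where $\nabla C=\nabla g+2\Lambda y$. For $i=1,2$, the relation $y_i=a_i\xi_i+O(\eta^2)$ becomes
$$\Big(\frac1{a_i}-2\eta\Lambda\Big)(y_i-p_i)=\eta F_i(p)+O(\eta^2).$$
Both sides are Lipschitz in $y$, so this also holds at the rational point supplied by Lemma 4. Finally, $y_i-p_i\le0$ if $p_i<1$, and $y_i-p_i\ge0$ if $p_i>-1$. Hence $p$ is an $O(\eta)$-rest point. □

**Theorem 1.** *For every fixed rational $\beta\in\,]0,1[$ and with two actions, finding a self-consistent policy is*

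1. *CLS-hard for $n=4$ and $\theta=1$;*
2. *PPAD-complete for every $n\ge5$ and $\theta>1/2$.*

*Proof.* (1) Take $g$ from Proposition 2. A small enough dilation makes it defined on a neighborhood of the square and changes its gradient arbitrarily little. Apply Lemmas 3 and 5.

(2) Membership is Proposition 3. Unused levels play no role, so let $n=5$. Take $\Phi$ from Proposition 1, assume $\varepsilon<1$, and define
$$V(p)=(1-\varepsilon)\Phi(\operatorname{clip}p)-p\qquad(p\in\mathbb R^2).$$
Then $V_k\le-\varepsilon$ where $p_k=1$, and $V_k\ge\varepsilon$ where $p_k=-1$. It suffices to find $p$ in the square with $\|V(p)\|_\infty<\varepsilon$, since $\Phi$ moves such a point by less than $2\varepsilon$.

Choose $h$ so that $V$ varies by less than $\varepsilon$ over distance $2h$. Use the coordinates $a=(p_2+p_1)/h$ and $b=(p_2-p_1)/h$, and let $p^{ij}$ be the point with $(a,b)=(i,j)\in\mathbb Z^2$. Fix two $C^1$ piecewise quadratic functions:

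- $\zeta\ge0$, equal to $1$ on $[-0.4,0.4]$ and supported in $[-0.6,0.6]$, whose integer translates sum to $1$;
- $\omega$, of period $1$, with $\omega'\ge-1$ everywhere and $\omega'=2$ on $[0.4,0.6]$.

Counting $0$ as positive, set
$$\Psi_k(p)=\sum_{i,j}\operatorname{sign}V_k(p^{ij})\,\zeta(a-i)\zeta(b-j),\qquad G(p)=h\,\Psi_2(p)\big(\omega(a)+\omega(b)\big).$$
Wherever $|V_k|\ge\varepsilon$, the function $\Psi_k$ is locally constant and equal to $\operatorname{sign}V_k$.

We claim that any $\frac12$-rest point $p$ of $(\Psi_1,\partial_2G)$ is a solution. The boundary signs exclude $p_1=\pm1$, so $|\Psi_1(p)|\le\frac12$. This gives $|V_1(p)|<\varepsilon$. It also forces $a$ or $b$ into $\mathbb Z+[0.4,0.6]$, so that $\omega'(a)+\omega'(b)\ge1$. If $V_2(p)\ge\varepsilon$, then $\partial_2G(p)\ge1$ and hence $p_2=1$, contradicting the boundary signs. The case $V_2(p)\le-\varepsilon$ is symmetric. This proves the claim.

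By Lemma 3, take $\frac18$-approximations $\tilde\Psi$ and $\tilde G$ of $\Psi_1$ and $G$ on $[-2,2]^2$. For $0<\nu\le1$, the function
$$g(y)=\tfrac12\big(y_1+\nu\tilde\Psi(y_3,y_2)\big)^2-\tfrac12y_1^2+\tilde G(y_3,y_2)$$
is representable on $[-2,2]^3$. Its field in Lemma 5 is $F=(\nu\tilde\Psi,\ \partial_2\tilde G+O(\nu))$. For $\nu$ small enough, a $\frac\nu8$-rest point of $F$ is a $\frac12$-rest point of $(\Psi_1,\partial_2G)$. □

In these instances every reward has positive frequency under every policy. So $u^f$ is strictly increasing, and no self-consistent policy is stochastically dominated.

## 5 SOLVING METHODS

### 5.1 Two Simple Cases

**Proposition 4.** *A self-consistent policy can be found in polynomial time if $\theta\le1/2$, and also if $\theta=1$ and $n\le3$.*

*Proof.* If $c\le0$, then (1) is a convex quadratic function. Its minimum over $\mathcal P$ is $0$ by Proposition 3, and a minimizer can be found in polynomial time [10]. This is the usual method for monotone complementarity problems.

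Let $\theta=1$ and $n=3$. Let $f^\tau\in P$ be optimal for the numeric rewards $(0,\tau,1)$, and put $e_\tau(f)=f_2-\tau(f_2+f_3)$. Since $e_0\ge0\ge e_1$, bisection finds $\tau,\tau'$ within $\varepsilon$ of each other with $e_\tau(f^\tau)\ge0\ge e_{\tau'}(f^{\tau'})$. Some mixture $f$ of these two distributions has $|e_\tau(f)|\le\varepsilon$, and it is $2\varepsilon$-optimal for $(0,\tau,1)$. As
$$u^f=f_1\mathbf 1+(f_2+f_3)(0,\tau,1)+(0,e_\tau(f),0),$$
its regret is at most $3\varepsilon$. Apply Lemma 1. □

### 5.2 Four Reward Levels

Let $n=4$ and $0<c<1$. From now on, constants depend on $c$ only. Write
$$f=\tfrac14\mathbf 1+\tfrac{\xi_1}2(-1,-1,1,1)+\tfrac{\xi_2}2(1,-1,-1,1)+\tfrac t2(-1,1,-1,1).$$
In these orthonormal coordinates,

$$\alpha:=\langle Bf,df\rangle=(1+c\xi_1-\xi_2)\,d\xi_1+(\xi_1+c\xi_2)\,d\xi_2+(\tfrac12+ct)\,dt. \tag{4}$$

Distributions have $|t|\le\frac12$, so $\frac12+ct\ge(1-c)/2>0$. For $c=1$ this coefficient would vanish where $f_2=f_4=0$, which is where the hard instances of Theorem 1(1) concentrate. Put
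$$b(\xi,t)=\frac{(1+c\xi_1-\xi_2,\ \xi_1+c\xi_2)}{\frac12+ct}.$$

For $y\in\mathbb R^2$, let $(\xi(y),t(y))$ be the unique maximizer of $t-\frac12|\xi-y|^2$ over $P$. A convex quadratic program over $(\mathcal C)$ computes it exactly, together with a policy. Optimality means

$$\langle y-\xi,\xi'-\xi\rangle+t'-t\le0\qquad\forall(\xi',t')\in P. \tag{5}$$

Define the planar field
$$F(y)=y-\xi(y)-b(\xi(y),t(y)).$$
By (4) and (5), the policy associated with $y$ has regret at most $|F(y)|$. So we look for an approximate zero of $F$.

Applying (5) at two points shows that $\xi$ is monotone and $1$-Lipschitz, that $t$ is Lipschitz on bounded sets, and that $dt=-\langle y-\xi,d\xi\rangle$ almost everywhere. Thus $F$ is Lipschitz on bounded sets, with constants independent of $P$. Since $F(y)-y$ is bounded, there is a square $Q_0$ of constant size, centered at $0$, on which $F$ has degree $1$ and on whose boundary $|F|\ge1$.

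These properties alone describe a general Brouwer problem. The extra structure is that $d\alpha=2\,d\xi_1\wedge d\xi_2$ does not vanish. Nonintegrability of this kind is known to limit the size of tangency sets [1]. We need a quantitative version.

**Lemma 6.** *There is a constant $C$ such that every Lipschitz function $\psi\ge0$ supported in $3Q_0$ satisfies*
$$\int\psi\le C\int|F|\,|\nabla\psi| .$$

*Proof.* For Lipschitz functions $p,q$, integration by parts gives $\int\psi\,dp\wedge dq=-\int p\,d\psi\wedge dq$. The pullback of $\alpha$ to the $y$-plane is $-(\frac12+ct)\langle F,d\xi\rangle$, which has norm at most $|F|$. Hence
$$2\int\psi\det D\xi=-\int d\psi\wedge\alpha\le\int|F||\nabla\psi| .$$

We have $y-F=\xi+b(\xi,t)$, and $dt$ is a combination of $d\xi_1$ and $d\xi_2$ with bounded coefficients. So $I-DF$ is a bounded matrix times $D\xi$. Monotonicity gives $\det D\xi\ge0$, and therefore $\det(I-DF)\le C'\det D\xi$ for a constant $C'$.

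Now integrate the identity $1=\det(I-DF)+\operatorname{div}F-\det DF$ against $\psi$. The first term has just been bounded. After integration by parts, each of the other two is at most a constant times $\int|F||\nabla\psi|$. □

Divide $F$ by a constant so that it is $1$-Lipschitz on $3Q_0$, and adjust $C$. Call a closed dyadic square of side $h$ in $3Q_0$ *safe* if $|F|>h$ at its center. On a safe square, $F$ stays in an open half-plane bounded by a line through $0$. Its change of argument along any segment of the square is thus determined by its values at the two endpoints.

**Lemma 7.** *There are constants $h_0$ and $N$ with the following property. Every safe square in $2Q_0$ of side $h\le h_0$ belongs to a family of at most $N$ safe squares whose union is connected, whose sides lie in $[h/N,2h]$, and which contains a square of side $2h$.*

*Proof.* Let $y_0$ be the center of the square. Define the *cost* of a path as the integral of $1/|F|$ along it, and let $\delta(y)$ be the infimum of the costs of paths from $y_0$ to $y$. Put $R=2+kC$, where the constant integer $k$ is so large that $2^k>64R^2$.

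Suppose that $|F|<4h$ throughout $\{\delta<R\}$. This set then lies in the disc of radius $4hR$ about $y_0$, which is inside $3Q_0$ if $h_0$ is small. Along a path, $\log|F|$ changes by at most the cost, so $|F|\ge e^{-R}h$ on this set. Thus $\min(\delta,R)$ is Lipschitz, with gradient at most $1/|F|$.

Let $\mathcal A(\tau)$ be the area of $\{\delta\le\tau\}$. For $\tau+C<R$, apply Lemma 6 to $\psi=\min\{1,(\tau+C-\delta)_+/C\}$. This gives
$$\mathcal A(\tau)\le\mathcal A(\tau+C)-\mathcal A(\tau).$$
The disc of radius $h/2$ about $y_0$ lies in $\{\delta\le1\}$. Therefore $2^k\pi h^2/4\le\mathcal A(1+kC)\le\pi(4hR)^2$, contradicting the choice of $k$.

So some path of cost less than $R$ reaches a point where $|F|\ge4h$. Stop it at the first such point. It has length at most $4hR$, and $|F|\ge e^{-R}h$ along it. Take a power of two $h'\in[e^{-R}h/4,\,e^{-R}h/2]$. The dyadic squares of side $h'$ that meet the path are safe, and their number is bounded. A dyadic square of side $2h$ containing the endpoint is safe too. □

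Such a family can be found by examining a constant number of squares.

**Theorem 2.** *For every fixed $\theta<1$ and $n\le4$, a self-consistent policy can be found in polynomial time.*

*Proof.* By Proposition 4, and after adding unused levels, we may assume $1/2<\theta<1$ and $n=4$. Let $\varepsilon$ be a power of two. By Lemma 1, it suffices to find $y$ with $|F(y)|=O(\varepsilon)$ in time polynomial in the input size and $\log(1/\varepsilon)$. We stop as soon as an evaluated point has $|F|\le2\varepsilon$. Until then, every evaluated point lies in a safe square of side $\varepsilon$.

*Building a wall.* Consider a segment $[p,q]\subset Q_0$ of length $\ell$. Let $h$ be the largest power of two below $\gamma\ell$, where $\gamma$ is a small constant, and assume $h\ge\varepsilon$. For $y$ on the segment, start from a square of side $\varepsilon$ containing $y$ and apply Lemma 7 repeatedly, by a fixed rule, until the side is $h$. This gives a connected *chain* of $O(\log(1/\varepsilon))$ safe squares within distance $O(h)$ of $y$. Choose $\gamma$ so that this distance is less than $\ell/4$ and $h\le h_0$. Call the final square the *label* of $y$. Since $\ell=O(h)$, there are only boundedly many possible labels.

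Let $\mathcal U$ initially be the chain of $p$. While the label of $q$ is not in $\mathcal U$, bisect the segment to find $y,y'$ with $|y-y'|<\varepsilon$ such that the label of $y$ is in $\mathcal U$ and that of $y'$ is not. Add both chains to $\mathcal U$. Their first squares intersect, so the union remains connected. Each iteration adds a new label, so the number of iterations is bounded. Finally, add the chain of $q$.

The result is a *wall*: a connected union of $O(\log(1/\varepsilon))$ safe squares that contains $p$ and $q$ and stays within $\ell/4$ of the segment.

*Bisection in the plane.* Maintain a family of safe squares, initially a cover of $\partial Q_0$ of constant size. The components of their complement in $Q_0$ are open polygons whose edges lie in safe squares. The components, and the degree of $F$ on each of them, can therefore be computed exactly in polynomial time. The degrees sum to $1$.

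Let $\Omega$ be a component of nonzero degree, contained in a square $Q\subset Q_0$ of side $\ell$. Add walls along the two midlines of $Q$. Each wall joins two opposite sides of $Q$ within a central strip of width $\ell/2$, so it meets every path in $Q$ that crosses that strip. Each remaining component of $\Omega$ thus lies in a subsquare of side $3\ell/4$. By additivity, one of them has nonzero degree, and we continue with it.

After $O(\log(1/\varepsilon))$ rounds, using $O(\log^2(1/\varepsilon))$ squares in all, we reach $\ell=O(\varepsilon)$. The current square contains a zero of $F$, so $|F|=O(\varepsilon)$ at its center. Every evaluated point has $O(\log(1/\varepsilon))$ bits. □

## 6 CONCLUSION

A policy can always serve as its own reference point, which removes the need to supply one. Unless CLS is solvable in polynomial time, such a policy can be computed in polynomial time exactly when $\theta\le1/2$, or $n\le3$, or $n=4$ and $\theta<1$. In particular, any degree of loss aversion makes planning on a five-point scale as hard as computing a Nash equilibrium. For the criterion of [14], intractability begins at four levels. That case is CLS-hard and lies in PPAD, and we leave its exact class open.
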